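# Classification of regular spectra in iterated announcements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamada recently classified the sequences $\sigma$ for which a repeatedly announced formula can be non-trivially $\sigma$-valid. We ask which *sets* of sequences can be the spectrum of a formula, that is, the set of all its truth patterns. For K45, KD45, and S5, we answer this for all $\omega$-regular sets when there are at least two agents, and for all sets when there is one agent. With at least two agents, an $\omega$-regular set is a KD45 spectrum iff it satisfies three elementary conditions. S5 adds closure under deleting a leading 1, and K45 adds closure under deleting any leading digit. Spectra therefore separate KD45 from S5, although the two have the same classification of $\sigma$-validity. We also show that two-agent spectra need not be $\omega$-regular. Nevertheless, in each of the three classes, it is decidable whether every formula that obeys one $\omega$-regular law of iterated announcement obeys another.

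## 1 Introduction

An announcement can change the truth of what is announced. In believed public announcement logic (Gerbrandy and Groeneveld, 1997), announcing $\varphi$ removes the arrows into the states where $\varphi$ is false. The states themselves remain, so repeating the announcement produces an infinite sequence of truth values at each state. We call this sequence a *pattern* of $\varphi$.

Ågotnes, van Ditmarsch, and Wang (2018) studied two extremes. At one extreme, a single formula has every binary sequence as a pattern over K (their Proposition 7, adapted to KD45 in Proposition 8). Yamada (2026c, Theorem 28) extended this to patterns of knowledge and belief. At the other extreme, a formula is $\sigma$-*valid* if every pattern with the same first digit as $\sigma$ begins with $\sigma$. Successful formulas, self-refuting formulas, true lies, and impossible lies are the cases $\sigma=11,10,01,00$.

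Yamada (2026a) classified $\sigma$-validity in K45, KD45, and S5. His lemmas show that the patterns of a formula constrain one another. For example, if some pattern begins with 0, then it is impossible that all such patterns begin with 001. Yamada (2026b) found further implications among conditions such as "whenever initially true, eventually false". These results suggest a general question.

> Which sets of sequences are exactly the set of all patterns of some formula?

We call such a set a *spectrum*. In this paper, we classify, for K45, KD45, and S5, all single-agent spectra and all $\omega$-regular spectra with at least two agents (Theorem 2). Non-regular spectra exist (Lemma 15), and we do not classify them. They turn out to be unnecessary for deciding implications between $\omega$-regular conditions on patterns, and we obtain a decision procedure for all such implications (Theorem 3).

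Realizing every member of a given set can be done with branches of different lengths, as in Ågotnes et al. (2018). The difficulty is to realize *nothing else*, including at auxiliary states and in models that were not intended. We use two devices from Yamada (2026a): formulas that describe the types of the successors of a state, and a finite KD45 unravelling. An analogous realization question for the traces of cellular automata was studied by Cervelle, Formenti, and Guillon (2007).

Section 2 fixes notation. Section 3 states the classification and derives the decision procedure. Section 4 proves the lemmas, grouped into lemmas on sequences, nonexistence lemmas, and existence lemmas. Section 5 interprets the results.

## 2 Basic definitions

Fix a nonempty finite set $G$ of agents and infinitely many proposition letters. Formulas are built from letters by $\lnot$, $\land$, and $\Box_i$ for $i\in G$. A model $M=(W,\{R_i\}_{i\in G},V)$ is K45 if $y\in R_i(x)$ always implies $R_i(y)=R_i(x)$. It is KD45 if it is also serial, and S5 if it is also reflexive. Throughout, $\mathcal X$ is one of these three classes.

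**Definition 1.** The model $M|\varphi$ is obtained from $M$ by deleting all arrows into states where $\varphi$ is false. For a fixed $\varphi$, let $M_0=M$ and $M_{t+1}=M_t|\varphi$, and write $R_i^t$ for the relations of $M_t$.

- The *pattern* of a state $x$ is the sequence $\sigma=\sigma(0)\sigma(1)\cdots$ with $\sigma(t)=1$ iff $M_t,x\models\varphi$.
- The state $x$ *dies at* $t$ if its pattern begins with $1^t0$.
- The *$\mathcal X$-spectrum* $\mathrm{Sp}_{\mathcal X}(\varphi)$ is the set of patterns of all states of all models in $\mathcal X$.

Updates preserve K45, but need not preserve KD45 or S5. The formula $[\uparrow\varphi]\psi$ says that $\psi$ holds in $M|\varphi$. We treat it as an abbreviation: $[\uparrow\varphi]$ fixes letters, commutes with the connectives, and sends $\Diamond_i\psi$ to $\Diamond_i(\varphi\land[\uparrow\varphi]\psi)$. Thus every finite prefix of a pattern is expressed by a formula.

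We write $\sigma_{\ge t}$ for the suffix $\sigma(t)\sigma(t+1)\cdots$. We say that $\sigma$ *changes at* $t$ if $\sigma(t)\ne\sigma(t+1)$. The *height* $\operatorname{ht}\sigma$ is the least $t$ such that $\sigma_{\ge t}$ is constant, or $\infty$ if there is none. A sequence of finite height has a *limit* $\lim\sigma\in\{0,1\}$. For $T\subseteq\{0,1\}^\omega$ and a finite word $u$, the set $u^{-1}T=\{\sigma: u\sigma\in T\}$ is a *residual* of $T$. "Closed" and "dense" refer to the product topology. "Regular" means accepted by a Büchi automaton.

We use the following standard facts. See Fagin et al. (1995) for the modal background and Thomas (1990) for the automata theory.

- K45, KD45, and S5 are compact and have the finite model property.
- The regular sets are effectively the sets definable in the monadic second-order logic (MSO) of $(\omega,<)$, and the MSO theory of $(\omega,<)$ is decidable.
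- A regular set has finitely many residuals, all regular. If it is nonempty, it has an ultimately periodic member.
- For finitely many regular sets, there is a morphism $h$ from $\{0,1\}^*$ to a finite monoid such that membership of a product $w_0w_1\cdots$ of nonempty words in each set depends only on $h(w_0),h(w_1),\ldots$.

All our formulas will be given in the following form. The digits 0 and 1 also stand for $\bot$ and $\top$.

**Definition 2.** A *program* consists of a finite set of *labels* and a formula $\varphi_\lambda$, the *rule*, for each label $\lambda$. We identify the labels with satisfiable, pairwise exclusive, jointly exhaustive propositional formulas. The program denotes the formula $\bigvee_\lambda(\lambda\land\varphi_\lambda)$. A label with rule $\top$ is *inert*.

An *$i$-formula* is a Boolean combination of formulas $\Diamond_i\psi$. For a set $L$ of labels, the *$i$-view on $L$* at state $x$ and time $t$ is $\{\lambda\in L: M_t,x\models\Diamond_i\lambda\}$.

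The statement that the $i$-view on $L$ equals a given set is an $i$-formula.

**Lemma 1.** *In a K45 model, an $i$-formula has the same value at $x$ and at every $y\in R_i(x)$, at every time. Suppose that all rules of labels in $L$ are $i$-formulas. Then the $i$-view on $L$ at $x$ at time $t+1$ consists of those labels in the view at time $t$ whose rules hold at $x$ at time $t$.*

*Proof.* We have $R_i^t(y)=R_i^t(x)$ for all $t$. Both statements follow. ∎

## 3 Classification of spectra

**Definition 3.** A set $F\subseteq\{0,1\}^\omega$ is *causal* if, whenever some member changes at $t$, some member begins with $1^t0$. A nonempty set $T\subseteq\{0,1\}^\omega$ is *admissible* if it satisfies the following conditions.

- **(A1)** $T$ is closed, and the union of its finite causal subsets is dense in $T$.
- **(A2)** If $T\neq\{1^\omega\}$, then $0c^\omega\in T$ for some digit $c$.
- **(A3)** If $1^\omega\notin T$, then $0c^\omega\in T$ for every $c$ that is the limit of a member of $T$.

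Let
$$D_{\mathrm{KD45}}=\{\text{empty word}\},\qquad D_{\mathrm{S5}}=1^*,\qquad D_{\mathrm{K45}}=\{0,1\}^*.$$
The set $T$ is *$\mathcal X$-hereditary* if $u^{-1}T\subseteq T$ for all $u\in D_{\mathcal X}$.

For a finite set, (A1) says just that the set is causal, and then all its members have finite height (Lemma 4). For a finite admissible $T$ with maximal height $H$, put
$$T^\flat=\{\sigma\in T:\sigma_{\ge t}\in T\text{ for all }t<H\}.$$

**Theorem 2 (Classification theorem).** *Let $T\subseteq\{0,1\}^\omega$.*

1. *In K45, KD45, and S5 with $|G|\ge2$: If $T$ is regular, then $T$ is an $\mathcal X$-spectrum iff it is admissible and $\mathcal X$-hereditary.*
2. *In single-agent K45 and S5: $T$ is an $\mathcal X$-spectrum iff it is finite, admissible, and $\mathcal X$-hereditary.*
3. *In single-agent KD45: $T$ is a spectrum iff it is finite and admissible and satisfies the following, where $H$ is its maximal height.*
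   - **(B1)** *Every non-constant suffix of a member of $T$ is in $T$.*
   - **(B2)** *For each $t<H$, some member of $T^\flat$ begins with $1^t0$.*
   - **(B3)** *If $1^\omega\notin T$, every limit of a member of $T$ is the limit of a member of $T^\flat$.*

*Proof.* **Necessity.** Every $\mathcal X$-spectrum, regular or not, is admissible and $\mathcal X$-hereditary by Lemmas 6 and 7. Lemma 8 gives the additional single-agent conditions.

**Sufficiency.** Part (2) follows from Lemma 9 and part (3) from Lemma 11. For part (1), use Lemmas 9 and 10 if $T$ is finite and Lemma 14 if it is infinite. ∎

**Example 1.** Let $|G|\ge2$.

- For $k\ge2$, the set $\{0^k1^\omega,1^\omega\}\cup\{1^t0^\omega:t<k\}$ is a spectrum in S5 and KD45, but not in K45. This recovers Yamada's formulas that are $0^k$-valid but not $0^{k+1}$-valid.
- The set $\{0^\omega,101^\omega,1^\omega\}$ is a spectrum in KD45, but not in S5.
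- The sequences without two consecutive 0s form a spectrum in each of the three classes. A formula with this spectrum is a true lie with continuum many patterns.

**Remark.** Condition (A2) excludes non-trivial $0^k1$-validity for $k\ge2$ and non-trivial $01^k0$-validity for $k\ge1$. It thus contains all the nonexistence lemmas of Yamada (2026a).

We say that $\varphi$ *obeys* $P\subseteq\{0,1\}^\omega$ in $\mathcal X$ if $\mathrm{Sp}_{\mathcal X}(\varphi)\subseteq P$. For finite or ultimately periodic $\sigma$, being $\sigma$-valid means obeying a regular set. The same is true of the finite-stage eventual and strong eventual notions of Yamada (2026b), and of every condition on patterns written in linear temporal logic.

**Theorem 3 (Decidability of regular laws).** *Fix $G$ and $\mathcal X$. Given Büchi automata for $P,Q_1,\ldots,Q_m$, it is decidable whether some formula obeys $P$ and has a pattern in each $Q_j$. If there is such a formula, there is one with a regular spectrum. In particular, for regular $P$ and $Q$, it is decidable whether every formula that obeys $P$ obeys $Q$.*

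*Proof.* Call a spectrum a *solution* if it is contained in $P$ and meets every $Q_j$. Let $P^\circ$ be the largest $\mathcal X$-hereditary subset of $P$. In single-agent KD45, take instead the largest subset that satisfies (B1). Every solution is contained in $P^\circ$. The relation $\sigma_{\ge t}\in P$ is MSO-definable in $\sigma$ and $t$, so $P^\circ$ is effectively regular.

**Finite solutions.** Let $P_{H,C}$ consist of the members of $P^\circ$ with height at most $H$ and limit in $C\subseteq\{0,1\}$. Suppose that $T$ is a finite solution with maximal height $H$ and set of limits $C$. Then $T\subseteq P_{H,C}$, and the two sets have the same maximal height and the same limits.

The set $P_{H,C}$ inherits the closure property that defines $P^\circ$. It is causal because $T$ has a member beginning with $1^t0$ for every $t<H$ (Lemma 4). The members required by (A2), (A3), and, where relevant, (B2) and (B3) are also supplied by $T$. Here we use that $T=\{1^\omega\}$ implies $P_{H,C}=T$. Hence $P_{H,C}$ is a solution by Theorem 2.

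So a finite solution exists iff some $P_{H,C}$ has maximal height $H$, satisfies the conditions of Theorem 2, and meets every $Q_j$. This is an MSO sentence. It settles the case $|G|=1$.

**Infinite solutions.** Let $|G|\ge2$. By admissibility and Lemmas 4 and 5(1), the existence of an infinite solution implies the following MSO sentence. (Resting times are defined before Lemma 5.)

> $P^\circ$ contains $1^\omega$ and some $0c^\omega$, and has infinitely many resting times. Moreover, each $P^\circ\cap Q_j$ has a member in the closure of the set of members of $P^\circ$ of finite height.

It remains to obtain a regular solution from this sentence. Fix $j$ and such a member $\sigma$ of $P^\circ\cap Q_j$. Take a morphism $h$ for $P^\circ$ and $Q_j$. By Ramsey's theorem, $\sigma=uv_1v_2\cdots$ with nonempty factors such that all $h(v_k)$ are equal and $h(uv_1)=h(u)$. Put $v=v_1$, and choose $\epsilon$ of finite height with $u\epsilon\in P^\circ$. Then
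$$U_j=\{uv^\omega\}\cup\{uv^k\epsilon:k\ge0\}$$
is contained in $P^\circ$ and meets $Q_j$.

Take a clock $(\kappa_t)$ in $P^\circ$ by Lemma 5(2), and let
$$U=\{1^\omega,0c^\omega\}\cup\{\kappa_t:t\ge0\}\cup\bigcup_jU_j,\qquad T=\bigcup_{w\in D_{\mathcal X}}w^{-1}U.$$
The set $U$ is closed and regular, and its members of finite height are dense in it. The same holds for $T$, since $T$ is a finite union of residuals of $U$. Also, $T$ is hereditary and $U\subseteq T\subseteq P^\circ$.

Every $\tau\in T$ of finite height lies in the finite causal set $\{\tau\}\cup\{\kappa_t:t<n_r\}$, where $n_r\ge\operatorname{ht}\tau$ is as in Lemma 5. Thus $T$ is admissible, and it is a solution by Theorem 2.

For the last assertion, take $m=1$ and let $Q_1$ be the complement of $Q$. ∎

## 4 Lemmas for the classification theorem

### 4.1 Lemmas on sequences

**Lemma 4 (Causal sets).** *If a member of a causal set changes at $t$, then for every $t'\le t$ some member begins with $1^{t'}0$. All members of a finite causal set have finite height. A finite set satisfies (A1) iff it is causal.*

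*Proof.* A sequence beginning with $1^t0$, where $t\ge1$, changes at $t-1$. This gives the first statement by downward induction. The second follows because the words $1^t0$ are pairwise incomparable. The third holds because unions of causal sets are causal and finite sets are closed. ∎

A number $n\ge1$ is a *resting time* of $P$ if, for every $t<n$, some member of $P$ of height at most $n$ begins with $1^t0$.

**Lemma 5 (Clocks).**

1. *An infinite admissible set has infinitely many resting times and contains $1^\omega$.*
2. *Let $P$ be regular with infinitely many resting times. Then there are $n_0,p\ge1$ and a* clock *$\kappa_0,\kappa_1,\ldots\in P$ with the following properties, where $n_r=n_0+rp$:*
$$\kappa_t\text{ begins with }1^t0,\qquad \operatorname{ht}\kappa_t\le n_r\ \text{ if }t<n_r,\qquad \kappa_{t+p}=1^p\kappa_t\ \text{ if }t\ge n_0.$$
3. *If $P$ is moreover S5-hereditary, we may take $n_0=p=1$ and $\kappa_t=1^t0c^\omega$ for a fixed digit $c$.*

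*Proof.* (1) If the heights in the finite causal subsets were bounded, their union would be finite, and (A1) would make the whole set finite. By Lemma 4, the maximal height of a finite causal subset is a resting time whenever it is positive. Closedness then gives $1^\omega$.

(2) Choose resting times $n_0<n_1$ with $(1^{n_0})^{-1}P=(1^{n_1})^{-1}P$, and let $p=n_1-n_0$. For $t<n_0$, choose $\kappa_t$ using the resting time $n_0$. For $n_0\le t<n_1$, use $n_1$. Define the remaining terms by $\kappa_{t+p}=1^p\kappa_t$. They lie in $P$ because the two residuals are equal. The height bounds follow by induction.

(3) By (2), $\kappa_{n_r-1}=1^{n_r-1}0c^\omega$ with the same $c$ for all $r\ge1$. Now delete leading 1s. ∎

### 4.2 Nonexistence lemmas

In this subsection, $T=\mathrm{Sp}_{\mathcal X}(\varphi)$.

**Lemma 6 (Causality and heredity).** *$T$ satisfies (A1) and (A3) and is $\mathcal X$-hereditary. If $1^\omega\notin T$, the limit of the pattern of a state depends only on its valuation.*

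*Proof.* **(A1)** The set $T$ is closed by compactness. If no state of $M$ dies at $t$, then $M_{t+1}=M_t$. Hence the patterns in any one model form a causal set. By the finite model property, every prefix of a member of $T$ is a prefix of a pattern in a finite model of $\mathcal X$.

**(A3)** Suppose $1^\omega\notin T$. Since $T$ is closed, there is an $n$ such that no member begins with $1^n$. Then $M_n$ has no arrows, for every $M$ in $\mathcal X$. So the limit $c$ of the pattern of $x$ depends only on the valuation of $x$. Consider the one-state reflexive model with that valuation. There $\varphi$ is false, as otherwise the pattern would be $1^\omega$. The pattern is therefore $0c^\omega$.

**Heredity.** If $M$ is K45, so is $M_1$. If $M$ is S5 and $M,x\models\varphi$, the submodel of $M_1$ generated by $x$ is S5. ∎

The KD45 case of the next lemma uses the unravelling and the choice of a deepest state from Yamada (2026a, Section 4.2.2).

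**Lemma 7 (The last state to die).** *$T$ satisfies (A2).*

*Proof.* If $T\ne\{1^\omega\}$, then $\varphi$ is not valid. So $M,w\models\lnot\varphi$ for some finite $M$ in $\mathcal X$.

**K45 and S5.** A state of $M$ that dies last has a pattern $1^t0c^\omega$. Heredity gives $0c^\omega\in T$.

**KD45.** Let $d\ge1$ bound the modal depth of $\varphi$. The states of a new model $N$ are the agent-labelled paths from $w$ of length at most $d$ in which consecutive steps use different agents. A path has the valuation of its endpoint.

If a path $\pi$ has length less than $d$ and does not end in an $i$-step, let the *cell* $C(\pi,i)$ be the nonempty set of its extensions by one $i$-step. At the root, put $R_i^N(w)=C(w,i)$. For $y\in C(\pi,j)$, put
$$R_i^N(y)=\begin{cases}C(\pi,j)&\text{if }i=j\text{ or }y\text{ has length }d,\\ C(y,i)&\text{otherwise.}\end{cases}$$
This is a finite KD45 model. For a path of length $k<d$, its $i$-successors have length at most $k+1$, and their endpoints are exactly the $i$-successors of its endpoint. By induction on formulas, a path of length $k$ agrees with its endpoint up to modal depth $d-k$. Thus $N,w\models\lnot\varphi$.

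If no state in a cell dies, the root has pattern $0^\omega$. Otherwise, among the cells containing a state that dies, choose a cell $C$ of maximal length. Let $y$ die last in $C$, at time $t$. From $y$ one reaches only $C$ and cells of greater length, and no state of the latter cells dies. So the submodel of $N_t$ generated by $y$ is KD45, and it is stable after one further update. In this model $y$ has a pattern $0c^\omega$. ∎

**Lemma 8 (Single-agent restrictions).** *If $|G|=1$, then $T$ is finite. In single-agent KD45, it also satisfies (B1)–(B3).*

*Proof.* Finiteness follows from the stabilization argument in Yamada (2026b, Lemma 6). Let $\varphi$ contain $k$ letters. States of $R(x)$ that agree on these letters have the same pattern. Also, $R^t(x)$ is constant from the first time at which it fails to shrink. Hence all heights are at most $2^k$.

Now let $x$ have pattern $\sigma$ in a KD45 model. If $R^t(x)\ne\varnothing$, the submodel of $M_t$ generated by $x$ is KD45, so $\sigma_{\ge t}\in T$. If $R^t(x)=\varnothing$, then $\sigma_{\ge t}$ is constant. This proves (B1).

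Conditions (B2) and (B3) are trivial if $H=0$. Otherwise, choose $x$ with a pattern of height $H$. A change at $t$ in a pattern in $\{x\}\cup R(x)$ requires a state of $R(x)$ to die at $t$. By downward induction, some state of $R(x)$ dies at each $t<H$. In particular, $R^t(x)\ne\varnothing$ for $t<H$, so every state with successor set $R(x)$ has its pattern in $T^\flat$. This proves (B2).

We may add a new state with successor set $R(x)$ and any valuation. The last statement of Lemma 6 then gives (B3). ∎

### 4.3 Existence lemmas

#### 4.3.1 Finite spectra

Here $T$ is finite and admissible. We fix an agent $a$, and "view" means the $a$-view on the set of all labels. Let
$$X_t=\{\sigma\in T:\sigma\text{ begins with }1^t\}.$$
If $X_t=X_{t'}$ with $t<t'$, causality implies that no member changes at $t,\ldots,t'-1$. So the instruction "take the value $\sigma(t)$ if the view is $X_t$" is unambiguous for each $\sigma\in T$.

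**Lemma 9 (Finite spectra in K45 and S5).** *There is a single-agent formula whose S5-spectrum is $T$ if $T$ is S5-hereditary, and whose spectrum in all three classes is $T$ if $T$ is K45-hereditary.*

*Proof.* The labels are the members of $T$. The rule of $\sigma$ has value $\sigma(t)$ if the view is $X_t$. For any other view, it has value 1 if $1^\omega\in T$ and value 0 if not.

By Lemma 1, the view $X_t$ is followed by $X_{t+1}$. So a $\sigma$-state with initial view $X_t$ has pattern $\sigma_{\ge t}$. This is in $T$ if $T$ is K45-hereditary. In an S5 model we have $\sigma\in X_t$, so S5-heredity suffices.

Consider any other initial view. If $1^\omega\in T$, the view never changes and the pattern is $1^\omega$. Otherwise the view becomes empty, and $\varnothing=X_t$ for large $t$. The pattern is then $0(\lim\sigma)^\omega$, which is in $T$ by (A3).

Finally, the model with one state of each label and universal relations realizes all of $T$. ∎

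**Lemma 10 (Finite spectra in KD45 with $|G|\ge2$).** *$T$ is a KD45-spectrum.*

*Proof.* For $T=\{1^\omega\}$, use $\top$. Otherwise, choose $c$ with $0c^\omega\in T$ and an agent $b\neq a$. The labels are the members of $T$ and a new label $f$. Let
$$Z=\Diamond_a\Diamond_b\top,\qquad \mathrm{Ready}=(\text{the view is }X_0)\land\Box_a\Box_bf.$$
The rule of $f$ is $\lnot Z\land c$. When $Z$ holds, the rule of $\sigma$ is $\mathrm{Ready}\land\sigma(0)$. When $Z$ fails, it has value $\sigma(t)$ if the view is $X_t$, and value $c$ for any other view.

At time 0, $Z$ holds everywhere by seriality. Suppose that $y\in R_a(x)$ survives time 0. Then $y$ satisfied Ready. Since $y\in R_a(y)$, all its $b$-successors are $f$-states, and these die at 0. Hence $Z$ fails everywhere at every positive time.

It follows that $f$-states have pattern $0c^\omega$. A $\sigma$-state that initially satisfies Ready has views $X_0,X_1,\ldots$ and pattern $\sigma$. Any other $\sigma$-state dies at 0 and then has an empty view. Its pattern is $0c^\omega$ if $1^\omega\in T$, and $0(\lim\sigma)^\omega$ otherwise. All these patterns are in $T$.

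To realize $T$, let $W=T\cup\{f\}$, where each state is its own label. Put $R_a=W\times T$ and $R_i=W\times\{f\}$ for $i\ne a$. ∎

**Lemma 11 (Spectra in single-agent KD45).** *If $T$ satisfies (B1)–(B3), it is a single-agent KD45-spectrum.*

*Proof.* Initial views are nonempty by seriality. There are three cases.

**Both constant sequences are in $T$.** Then $T$ is K45-hereditary by (B1), and Lemma 9 applies.

**$1^\omega\in T$ and $0^\omega\notin T$.** If $H\ge1$, (B2) gives some $1^{H-1}0c^\omega\in T^\flat$. Then $0c^\omega\in T$, so $c=1$. Thus $1^t01^\omega\in T$ for all $t<H$.

Use a label $o$ and labels $(\sigma,k)$ for $\sigma\in T$ and $0\le k<\operatorname{ht}\sigma+\lim\sigma$. For each such pair, let $Y_{\sigma,k}$ be the set of labels $(\sigma,l)$ with $l\ge k$. The rule of $(\sigma,k)$ is false exactly when $k<\operatorname{ht}\sigma$ and the view is $Y_{\sigma,k}$. The rule of $o$ has value $\sigma(k)$ for the view $Y_{\sigma,k}$, value 0 for the empty view, and value 1 otherwise.

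A view $Y_{\sigma,k}$ with $k<\operatorname{ht}\sigma$ loses exactly $(\sigma,k)$. Every other view is stable. So states labelled by pairs have pattern $1^\omega$ or $1^t01^\omega$ with $t<H$. An $o$-state with initial view $Y_{\sigma,k}$ has pattern $\sigma_{\ge k}$. This is non-constant or equal to $1^\omega$, so it is in $T$. Other $o$-states have pattern $1^\omega$. Taking $k=0$ realizes each $\sigma\in T$.

**$1^\omega\notin T$.** For $t<H$, choose $\tau_t\in T^\flat$ beginning with $1^t0$. For each limit $c$ of a member of $T$, choose $\mu_c\in T^\flat$ with limit $c$. For each $\sigma\in T$, of height $n$, use the labels $\sigma$ and $(\sigma,k)$ for $k<n$. Put $e(\sigma)=\lim\sigma$ and $e(\sigma,k)=\lim\tau_{H-n+k}$. If $n\ge1$, define for every label $\lambda$
$$\rho_{\sigma,\lambda}=\begin{cases}\sigma&\text{if }\lambda=\sigma,\\ (\tau_{H-n+k})_{\ge H-n}&\text{if }\lambda=(\sigma,k),\\ (\mu_{e(\lambda)})_{\ge H-n}&\text{otherwise.}\end{cases}$$
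This sequence has height at most $n$ and limit $e(\lambda)$. By (B1) and the definition of $T^\flat$, we have $(\rho_{\sigma,\lambda})_{\ge k}\in T$ for $k<n$.

For $k<n$, let $Y_{\sigma,k}=\{(\sigma,l):k\le l<n\}$. The rule of $\lambda$ has value $\rho_{\sigma,\lambda}(k)$ for the view $Y_{\sigma,k}$, value $e(\lambda)$ for the empty view, and value 0 otherwise.

The view $Y_{\sigma,k}$ loses exactly $(\sigma,k)$. So a $\lambda$-state with this initial view has pattern $(\rho_{\sigma,\lambda})_{\ge k}\in T$. Any other initial view gives $0e(\lambda)^\omega$, which is in $T$ by (A3). A non-constant $\sigma$ is realized by a $\sigma$-state with view $Y_{\sigma,0}$. If $0^\omega\in T$, it is realized by a single reflexive state with label $0^\omega$. ∎

#### 4.3.2 Infinite spectra

Fix two agents $a,b$, and write $\bar a=b$ and $\bar b=a$. We first build *relays*, which deliver an arbitrary stream of inputs. A formula cannot check in advance that this stream describes a member of $T$. We therefore add a *monitor*, which looks one step ahead and switches to a prepared ending just before the stream goes wrong. Both devices consume states, and the patterns of those states must also belong to $T$. The clock supplies these patterns.

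Fix a digit $c$ and a clock $(\kappa_t)$ with parameters $n_0,p$. Write $t\equiv t'$ if $t=t'$, or if $t,t'\ge n_0$ and they are congruent modulo $p$. Then
$$t\equiv t'\quad\Longrightarrow\quad 1^t(\kappa_{t'+k})_{\ge t'}=\kappa_{t+k}\quad\text{for all }k\ge0.\tag{1}$$

**Definition 4.** A *timer* for agent $i$ has a nonempty finite set of *modes*. Each mode $j$ has numbers $t_j\ge0$ and $m_j\ge1$ with $t_j+m_j\in\{n_0,n_1,\ldots\}$, and an $i$-formula $\theta_j$, its *trigger*. The triggers are pairwise exclusive.

The timer has its own set of labels $L=\{(j,k):j\text{ a mode},\ 0\le k\le m_j\}$. Its *view* is the $i$-view on $L$, which is *full* if it equals $L$. For $\lambda\in L$, let
$$\rho_{j,\lambda}=\begin{cases}(\kappa_{t_j+k})_{\ge t_j}&\text{if }\lambda=(j,k)\text{ with }k<m_j,\\ 1^\omega&\text{if }\lambda=(j,m_j),\\ (\kappa_{t_j})_{\ge t_j}&\text{otherwise.}\end{cases}$$
The following table defines the *status* of the timer at a state, and the rule of $\lambda$.

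| View | Status | Value of the rule |
|---|---|---|
| full, and no trigger holds | waiting | $1$ |
| full, and $\theta_j$ holds | $(j,0)$ | $\rho_{j,\lambda}(0)$ |
| $\{(j,k),\ldots,(j,m_j)\}$, where $1\le k\le m_j$ | $(j,k)$ | $\rho_{j,\lambda}(k)$ |
| $\varnothing$ | empty | $c$ |
| any other | broken | $1$ |

The timer *fires in mode $j$* when its status is $(j,0)$. A firing at time $t$ is *punctual* if $t\equiv t_j$.

**Lemma 12 (Timers).** *In a K45 model, the statuses empty and broken never change, a waiting timer keeps its full view, and $(j,k)$ is followed by $(j,\min(k+1,m_j))$. A state with label $\lambda\in L$ has pattern*

- *$1^\omega$ if the timer at that state is broken or waits forever;*
- *$c^\omega$ if it is empty;*
- *$(\rho_{j,\lambda})_{\ge k}$ if its initial status is $(j,k)$;*
- *$1^t\rho_{j,\lambda}$ if it fires in mode $j$ at time $t$.*

*For a punctual firing, the last pattern is $1^\omega$ or a member of the clock.*

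*Proof.* For $1\le k\le m_j$, the sequence $\rho_{j,\lambda}$ begins with $1^k$ exactly when $\lambda\in\{(j,k),\ldots,(j,m_j)\}$. So Lemma 1 gives the transitions. The patterns follow because $\operatorname{ht}\rho_{j,\lambda}\le m_j$. The last statement follows from (1). ∎

**Definition 5.** Take inert labels $\mathsf{start}$ and $\mathsf{link}$. For $i\in\{a,b\}$, the *$i$-relay* is the timer for $i$ with modes 0 and 1, where
$$(t_0,m_0)=(0,n_0),\qquad\theta_0=\Diamond_i\mathsf{start},$$
$$(t_1,m_1)=(n_0,p),\qquad\theta_1=\lnot\theta_0\land\Diamond_i(\mathsf{link}\land\mathrm{Done}_{\bar i}).$$
Here $\mathrm{Done}_i$ says that the view of the $i$-relay is $\{(0,m_0)\}$ or $\{(1,m_1)\}$.

Let $\Sigma$ be a nonempty finite ordered set. Add inert *probe* labels $\langle v,j,k\rangle$ for $v\in\Sigma$, $j\in\{0,1\}$, and $k<m_j$. The symbol $v$ is *signalled to $i$* if
$$\bigvee_{j,k}\Diamond_i\bigl(\langle v,j,k\rangle\land\text{the }\bar i\text{-relay has status }(j,k)\bigr).$$
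The *$i$-input* is the least signalled symbol, or the least element of $\Sigma$ if none is signalled. Let $I^i_v$ be the $i$-formula saying that the $i$-input is $v$.

**Lemma 13 (Inputs).** *Consider a program containing the labels of Definition 5.*

1. *There is an $i$-formula $\mathrm{Next}^i_v$ that holds at time $t$ iff $I^i_v$ holds at time $t+1$. The only rules used in its definition are those of the relay labels. This remains true if those rules are modified.*
2. *Let $K$ be an $i$-class of an S5 model, containing no probes, and let $v_0v_1\cdots\in\Sigma^\omega$. With the unmodified relay rules, we can attach new states to $K$ so that the model remains S5 and the $i$-input in $K$ at time $t$ is $v_t$.*

*Proof.* (1) Let $\varphi$ be the program, and obtain $\varphi^-$ by replacing all rules other than those of relay labels by $\top$. For every model $N$, the models $N|\varphi$ and $N|\varphi^-$ have the same arrows into states carrying a label of Definition 5. Every modality in $I^i_v$ has the form $\Diamond_{i'}(\lambda\land\cdots)$ with such a label $\lambda$. So the two models agree on $I^i_v$, and we can take $\mathrm{Next}^i_v=[\uparrow\varphi^-]I^i_v$.

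(2) For each $t$, let $r$ be least with $t<n_r$. Build a separate chain $C_0,\ldots,C_r$ of equivalence classes whose agents alternate between $a$ and $b$, with $C_r$ an $\bar i$-class. Each class contains one state for every label of its agent's relay. Consecutive classes share one $\mathsf{link}$-state, and $C_0$ contains a $\mathsf{start}$-state.

Add one probe to both $C_r$ and $K$. Its label is $\langle v_t,0,t\rangle$ if $r=0$, and $\langle v_t,1,t-n_{r-1}\rangle$ otherwise. All unspecified classes are singletons.

The relay in $C_0$ fires at time 0 and is done at time $n_0$. Any other relay in the chain fires as soon as a neighbour is done. By induction, for $q\ge1$ the relay in $C_q$ fires at $n_{q-1}$ and is done at $n_q$. Thus the probe signals $v_t$ at time $t$ and signals nothing at other times. ∎

**Lemma 14 (Infinite regular spectra).** *With $|G|\ge2$: Every infinite, regular, admissible, $\mathcal X$-hereditary set $T$ is an $\mathcal X$-spectrum.*

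*Proof.* Take a clock in $T$ by Lemma 5. For K45 and S5, use the clock and the digit $c$ of Lemma 5(3). For KD45, choose $c$ by (A2). In every case, $1^\omega$, $0c^\omega$, and $c^\omega$ belong to $T$.

**The input alphabet.** Call two nonempty prefixes $u,u'$ of members of $T$ equivalent if

- they have the same residual in $T$ and the same last digit;
- $|u|-1\equiv|u'|-1$;
- both or neither belong to $1^*\{0,1\}$.

This relation has finitely many classes and is preserved by appending a digit. Let $\Sigma$ be the set of classes, and let $d(v)$ be the last digit of the words in $v$. Write $v\to v'$ if appending $d(v')$ takes words of $v$ into $v'$. A class is *initial* if it contains a one-digit word, and *fresh* if its words lie in $1^*\{0,1\}$.

For each $v$, choose a word $u\,d(v)\in v$ and put $t_v=|u|$. By (A1), there is a sequence $\epsilon_v$ of finite height that begins with $d(v)$ and satisfies $u\epsilon_v\in T$. If $v\subseteq1^*$, we choose $\epsilon_v=1^\omega$. Equality of residuals gives
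$$u'\epsilon_v\in T\quad\text{whenever }u'd(v)\in v.\tag{2}$$

**The program.** Take the labels and rules of Definition 5 for this $\Sigma$. "Input" now means $a$-input. Add a third timer, the *monitor*, for agent $a$. Its modes are the classes $v\in\Sigma$, with $t_v$ as above. Choose $m_v\ge\max(1,\operatorname{ht}\epsilon_v)$ so that $t_v+m_v$ is some $n_r$. The triggers are
$$\theta_v=I^a_v\land\lnot\bigvee_{v\to v'}\mathrm{Next}^a_{v'}.$$
This is not circular, by Lemma 13(1).

Finally, add an *observer* label $o$. Its rule $\psi$ has value $d(v)$ if the monitor is waiting and the input is $v$. It has value $\epsilon_v(k)$ in status $(v,k)$, value 1 if the monitor is broken, and value $c$ if it is empty.

**Claim.** *Suppose that the monitor initially has a full view at $x$. Let $v_t$ be the input and $\sigma(t)$ the value of $\psi$ at $x$ at time $t$, and let $u\,d(v_0)\in v_0$. Then $u\sigma(0)\cdots\sigma(t)\in v_t$ whenever the view is full at time $t$. Moreover, $u\sigma\in T$.*

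*Proof of claim.* While the view is full, $\sigma(t)=d(v_t)$. If it is still full at $t+1$, the monitor did not fire at $t$, so $v_t\to v_{t+1}$. This proves the first statement by induction. If the monitor never fires, then $u\sigma\in T$ because $T$ is closed. If it fires at $t$, then $\sigma_{\ge t}=\epsilon_{v_t}$, and (2) applies. ∎

We now show, for each class, that all patterns lie in $T$. Inert labels always give $1^\omega$.

**K45.** By Lemma 12 and the choice of clock, timer labels give only the patterns $1^\omega$, $c^\omega$, and $1^t0c^\omega$. An observer has pattern $1^\omega$ or $c^\omega$ if the monitor is broken or empty. It has a suffix of $\epsilon_v$ if the initial status is $(v,k)$ with $k\ge1$. Otherwise the Claim applies. In each case its pattern is a suffix of a member of $T$, so it lies in $T$.

**S5.** Let Late say that either the monitor has a status $(v,k)$ with $k\ge1$, or its view is full and the input is not fresh. Replace the rule of $o$ by
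$$\psi\lor(\Diamond_ao\land\mathrm{Late}).$$
This does not affect the timers, whose labels give patterns in $T$ as in K45.

Let $x$ be an observer. Once Late holds at $x$, it holds forever, because a non-fresh class has only non-fresh successors. If Late holds initially, then $x\in R_a(x)$ implies that $x$ has pattern $1^\omega$. A broken or empty monitor gives $1^\omega$ or $c^\omega$.

In the remaining case, the Claim applies with $u\in1^*$, so $\sigma\in T$ by heredity. We check that the pattern of $x$ is $\sigma$. This is clear if $\sigma=1^\omega$. Otherwise, let $t$ be least with $\sigma(t)=0$. The monitor cannot have fired before $t$: its mode $v$ would satisfy $v\subseteq1^*$, and then $\epsilon_v=1^\omega$. So at time $t$ the view is full, and the input is fresh by the Claim. Thus Late fails at $t$, and all observers in $R_a(x)$ die then. The added disjunct is false from time $t$ onwards, as required.

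**KD45.** Return to the rule $\psi$. Since $T$ need not be closed under any deletion of digits, we must prevent timers from starting in the middle of a run. Add an inert label $z$ and labels $f_a,f_b$, where $f_i$ has rule $c\land\lnot\Diamond_if_i$. An $f_i$-state has pattern $0c^\omega$ if it initially satisfies $\Diamond_if_i$, and $c^\omega$ otherwise.

For each of the three timers, with agent $i$, define
$$\begin{aligned}\mathrm{Ready}&=(\text{the view is full})\land\Diamond_i(z\land\Box_{\bar i}f_{\bar i})\land\eta,\\ \mathrm{Reset}&=\Box_i(z\to\Diamond_{\bar i}\top)\land\lnot\mathrm{Ready}\land(\text{the view is nonempty}).\end{aligned}$$
For a relay, $\eta$ is $\lnot\theta_1$. For the monitor, $\eta$ says that the input is initial. Conjoin $\lnot\mathrm{Reset}$ to the rules of the timer's labels, and conjoin the monitor's $\lnot\mathrm{Reset}$ to the rule of $o$. The formulas Next are now formed from the modified relay rules.

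Consider a timer at a state $x$ of a KD45 model. There are three cases at time 0.

- *The view is empty.* Then Reset never holds, and the affected rules take the values $c^\omega$.
- *The view is nonempty and Ready fails.* Then Reset holds by seriality. The view is empty from time 1, so the affected rules take the values $0c^\omega$.
- *Ready holds.* Let $y\in R_i(x)$ witness its second conjunct. Each $\bar i$-successor of $y$ is an $f_{\bar i}$-state that sees itself, so it dies at 0. Since $y$ never dies, the first conjunct of Reset fails at all positive times. Hence Reset never holds, and Lemma 12 and the Claim apply unchanged.

It remains to treat the third case. For the monitor, we can take $u$ empty in the Claim. So the observer's pattern is in $T$. If the monitor fires at $t$ in mode $v$, then $v$ contains a word of length $t+1$. Thus $t\equiv t_v$, and the firing is punctual.

For initially Ready relays, we prove by induction on $t$, simultaneously at all states, that a firing at $t$ is punctual. The value of $\theta_0$ never changes, so a firing in mode 0 occurs at time 0.

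Suppose that the $i$-relay at $x$ fires in mode 1 at time $t$. Ready implies $t\ge1$. Since the relay was waiting at $t-1$, some $\mathsf{link}$-state $y\in R_i(x)$ satisfies $\mathrm{Done}_{\bar i}$ at $t$ but not at $t-1$. The $\bar i$-relay at $y$ has a nonempty view at a positive time, so it was initially Ready. It therefore fired in some mode $j$ at time $t-m_j$. By induction, $t=n_0$ or $t=n_r+p$ for some $r$. In both cases $t\equiv n_0$.

All firings are thus punctual, and Lemma 12 places the remaining patterns in $T$.

**Every member of $T$ occurs.** Given $\sigma\in T$, let $v_t$ be the class of $\sigma(0)\cdots\sigma(t)$. Take an $a$-class $K$ consisting of an observer and one state of each monitor label, with identity relations for the other agents. Supply the inputs $v_0v_1\cdots$ by Lemma 13(2). The monitor waits forever, so the observer has pattern $\sigma$ under both the K45 and the S5 programs.

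For KD45, also add a $z$-state to $K$ and to each class $C_q$ of each chain. If the class belongs to agent $i$, let the only $\bar i$-successor of this state be a new $f_{\bar i}$-state. Give the new states loops for all unspecified relations. The result is a KD45 model in which the monitor in $K$ and the relays in the chains are initially Ready. They run as before, and the observer has pattern $\sigma$. ∎

The same inputs show that the regular spectra are not all the spectra.

**Lemma 15 (Existence of a non-regular spectrum).** *There is a two-agent formula that, in each of K45, KD45, and S5, has a pattern of infinite height but no ultimately periodic pattern of infinite height. Its spectrum is therefore not regular.*

*Proof.* Use Definition 5 with $\kappa_t=1^t0^\omega$, $c=0$, $n_0=p=1$, and $\Sigma=\{0,1\}^3$. At a given state, write $(\alpha,\beta,\gamma)$ for the three coordinate sequences of the $i$-input, and $(\alpha',\beta',\gamma')$ for those of the $\bar i$-input. By Lemma 13(1), there is a formula $\mathrm{Match}_i$ that holds at time $t$ iff
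$$\alpha'(t+1)=\alpha(t),\qquad\beta'(t)=\beta(t),\qquad\gamma'(t)=\gamma(t+1),$$
and the $\bar i$-input at time $t$ is not $111$. Add inert labels $q_a,q_b$ and labels $g_a,g_b,o$ with the rules
$$\varphi_{g_i}=\Diamond_ig_i\land\Diamond_iq_i\land\Box_i\bigl(q_i\to(\Diamond_{\bar i}g_{\bar i}\land\mathrm{Match}_i)\bigr),\qquad\varphi_o=\Diamond_ag_a\land I^a_{111}.$$
By Lemma 1, once $\varphi_{g_i}$ fails at a state, $\Diamond_ig_i$ fails there at all later times. So only $o$-states can have patterns of infinite height.

Let $x_0$ have such a pattern $\sigma$. Then $\Diamond_ag_a$ always holds at $x_0$, and hence so does $\varphi_{g_a}$. Choose a $q_a$-state $x_1\in R_a(x_0)$. It always satisfies $\mathrm{Match}_a$ and $\Diamond_bg_b$. Continuing with alternating agents gives $x_2,x_3,\ldots$. Let $(\alpha_k,\beta_k,\gamma_k)$ be the $a$-input at $x_k$ for even $k$ and the $b$-input for odd $k$. The Match formulas and Lemma 1 give
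$$\alpha_k(t+k)=\alpha_0(t),\qquad\beta_k(t+k)=\beta_0(t+k),\qquad\gamma_k(t+k)=\gamma_0(t+2k).$$
For $k\ge1$, these three values are not all 1. Hence the positions of the 1s in $\sigma$ contain no three-term arithmetic progression. As there are infinitely many of them, $\sigma$ is not ultimately periodic.

Conversely, let $\sigma$ be the characteristic sequence of the powers of 2, which contain no such progression. Take classes $K_0,K_1,\ldots$ for $a,b,a,\ldots$, with an $o$-state in $K_0$. If $K_k$ is an $i$-class, it contains a $g_i$-state and shares a $q_i$-state with $K_{k+1}$. Other classes are singletons. Supply $K_k$ with the input $(\sigma(t-k),\sigma(t),\sigma(t+k))$ at time $t$, reading negative positions as 0. In this S5 model no $g_i$-state dies, so the $o$-state has pattern $\sigma$.

Finally, the members of infinite height of a regular set form a regular set, which has an ultimately periodic member if it is nonempty. ∎

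## 5 Discussion

**Interpretation of our results.** Causality expresses that a truth value can change only when some state is lost. For regular sets and at least two agents, Theorem 2 shows how little else constrains a formula. The three classes differ only in when a process already under way must also be possible as a new process. In K45 this is so at every time. In S5 it is so as long as all announcements have been true at the state in question. In KD45 a formula can use a failure of one agent's seriality to record that the process has begun.

The difference between KD45 and S5 appears as soon as the premise of $\sigma$-validity is lengthened from one digit to two. Suppose that a formula has exactly one pattern $\sigma$ beginning with 10. In S5, $\sigma$ must be $10^\omega$ or $101^\omega$. Indeed, in a finite model realizing the prefix 10, a state that dies last has a pattern $1^t0c^\omega$ with $t\ge1$, and heredity gives $10c^\omega$. In KD45 with at least two agents, $\sigma$ can be *any* sequence of finite height beginning with 10, since
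$$\{\sigma,0^\omega,1^\omega\}\cup\{1^t0^\omega:2\le t<\operatorname{ht}\sigma\}$$
is admissible.

**Future work.** We leave open a description of the non-regular spectra with at least two agents. We also have not determined the computational complexity of the problem in Theorem 3.

## References

Ågotnes, T., van Ditmarsch, H., and Wang, Y. (2018). True lies. *Synthese*, 195, 4581–4615. arXiv:1606.08333.

Cervelle, J., Formenti, E., and Guillon, P. (2007). Sofic trace subshift of a cellular automaton. arXiv:math/0703241.

Fagin, R., Halpern, J. Y., Moses, Y., and Vardi, M. Y. (1995). *Reasoning about Knowledge*. MIT Press.

Gerbrandy, J., and Groeneveld, W. (1997). Reasoning about information change. *Journal of Logic, Language and Information*, 6, 147–169.

Thomas, W. (1990). Automata on infinite objects. In *Handbook of Theoretical Computer Science*, Vol. B, 133–191. Elsevier.

Yamada, E. (2026a). Classification of $\sigma$-validity in iterated announcements. arXiv:2607.04685.

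Yamada, E. (2026b). Eventual and strong eventual notions in public announcements. arXiv:2609.24006.

Yamada, E. (2026c). Stabilization and convergence of models, truth, and knowledge under iterated public announcements. arXiv:2612.41772.
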